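# A one-sided proof of the perturbation bound for convex risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie and Wang showed that, for a bounded convex loss, replacing one of $m$ sample points moves a strongly convex regularized empirical risk minimizer by at most $\sqrt{16B/(\lambda\gamma m)}$. We prove this by ordering the two minimizers according to the part of the objective that they share. One objective function and one application of the definition of strong convexity then suffice. The proof needs fewer assumptions than the original and gives the optimal constant $2$ in place of $16$. The bound for Lipschitz losses and an error estimate for output perturbation follow.

**Keywords:** convex risk minimization; perturbation; strong convexity; stability; differential privacy

## 1 Introduction

A basic question about empirical risk minimization (ERM) is how far its output moves when one observation is replaced. The answer controls the generalization error. It also determines how much noise is needed for privacy in the sense of Dwork *et al.* 2006 [1], as was shown for ERM by Chaudhuri *et al.* 2011 [2].

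**Definition 1** A randomized algorithm $A$ is $\epsilon$-differentially private if $\Pr\{A(\mathbf z)\in\mathcal O\}\le e^{\epsilon}\Pr\{A(\bar{\mathbf z})\in\mathcal O\}$ whenever $\mathcal O$ is measurable and the samples $\mathbf z,\bar{\mathbf z}$ differ in one entry.

The main result of Nie and Wang 2017 [3, Theorem 1] answers the question for bounded convex losses, without a Lipschitz or differentiability assumption. Their proof introduces a third minimizer, trained on $m-1$ points, and uses it to compare the optimal values of the two problems. This comparison also requires a bound on the regularization term.

The shortest earlier route that we know is the classical stability argument of Bousquet and Elisseeff 2002 [4] and Shalev-Shwartz *et al.* 2010 [5]; see also the textbook [6, Chapter 13]. It adds the optimality inequalities of the two problems, cancels the common observations, and estimates the remaining losses at both exchanged points. Although usually stated for Lipschitz losses, it applies equally to bounded ones. Wu *et al.* 2015 [7, Lemmas 12 and 13] present it as an exchanging lemma together with a quadratic growth lemma, and it is still used in recent work such as [8]. Chen *et al.* 2023 [9, Lemma 4.1] treat pointwise close objectives on varying domains. Lowy and Razaviyayn 2021 [10] give a subgradient proof, and a lower bound of the same order, in the Lipschitz case.

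The contribution of this note is the observation that the two optimization problems need not be combined. By symmetry, we may choose the names of the two samples so that the common part of the objective contributes with a favorable sign. The second problem then plays no further role. We have not seen this step used for the perturbation bound; the use of strong convexity that follows it is standard. The whole proof is in Section 2. The later sections contain consequences and examples.

## 2 Perturbation analysis for ERM algorithms

We use the setting of [3]. Let $X$ be a compact metric space, $Y\subset\mathbb R$ a bounded set, and $Z=X\times Y$. Let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$. With $\kappa=\sup_x\sqrt{K(x,x)}$, we have $|f(x)|\le\kappa\|f\|_K$.

The loss $L(u,y)$ is nonnegative and convex in $u$. The regularizer $\Omega$ is $\gamma$-strongly convex for some $\gamma>0$, *i.e.*,

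$$\Omega\big((1-t)f+tg\big)\le(1-t)\Omega(f)+t\Omega(g)-\frac\gamma2t(1-t)\|f-g\|_K^2$$

for $f,g\in\mathcal H_K$ and $t\in[0,1]$. Given $\lambda>0$ and a sample $\mathbf z=(z_1,\dots,z_m)$ with $z_i=(x_i,y_i)$, put

$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mL\big(f(x_i),y_i\big),\qquad f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\ \mathcal E_{\mathbf z}(f)+\lambda\Omega(f).$$

The objective is $\lambda\gamma$-strongly convex, because $\mathcal E_{\mathbf z}$ is convex. As in [3], the minimum is taken to be attained, and the minimizer is then unique. Let $\bar{\mathbf z}=(z_1,\dots,z_{m-1},\bar z_m)$.

Theorem 1 of [3] assumes that $|L(f_S(x),y)|\le B$ and $\lambda\Omega(f_S)\le B$ for all samples $S$ of all sizes and all $(x,y)\in Z$. It concludes that $\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K\le\sqrt{16B/(\lambda\gamma m)}$. Two numbers in $[0,B]$ differ by at most $B$, so that theorem is contained in the following one.

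**Theorem 1** *Suppose that $|L(f_{\mathbf z}(x),y)-L(f_{\bar{\mathbf z}}(x),y)|\le B$ for $(x,y)\in\{z_m,\bar z_m\}$. Then*

$$\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K\le\sqrt{\frac{2B}{\lambda\gamma m}}.$$

*Proof* The two objectives share the part $\Phi(f)=\frac1m\sum_{i<m}L(f(x_i),y_i)+\lambda\Omega(f)$. The statement is symmetric in $\mathbf z$ and $\bar{\mathbf z}$, so we may assume $\Phi(f_{\bar{\mathbf z}})\le\Phi(f_{\mathbf z})$. The objective $F(f)=\Phi(f)+\frac1mL(f(x_m),y_m)$, which $f_{\mathbf z}$ minimizes, then satisfies $F(f_{\bar{\mathbf z}})\le F(f_{\mathbf z})+B/m$. By strong convexity, for $0<t<1$,

$$F(f_{\mathbf z})\le F\big((1-t)f_{\mathbf z}+tf_{\bar{\mathbf z}}\big)\le F(f_{\mathbf z})+\frac{tB}m-\frac{\lambda\gamma}2t(1-t)\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K^2.$$

Cancel $F(f_{\mathbf z})$, divide by $t$, and let $t\to0$. □

Taking $t=\frac12$ instead of the limit gives the constant $4$, which is already stronger than the statement in [3].

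**Remark 1** The classical argument has three steps:

1. Derive $F(f_{\bar{\mathbf z}})-F(f_{\mathbf z})\ge\frac{\lambda\gamma}2\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K^2$ from the definition of strong convexity.
2. Write down the corresponding inequality for the objective of $\bar{\mathbf z}$.
3. Add the two inequalities, cancel the common terms, and bound the loss differences at $z_m$ and at $\bar z_m$.

This also yields the constant $2$, so the gain over it lies in the proof alone. Our single display is the computation behind step 1, and steps 2 and 3 are replaced by the choice of names. Once that choice is made, we use neither the point $\bar z_m$ nor the optimality of $f_{\bar{\mathbf z}}$.

The known bound for Lipschitz losses, which has a separate proof in [3, Theorem 2], is a special case.

**Theorem 2** *If $|L(u,y)-L(v,y)|\le C_L|u-v|$ for all $u,v,y$, then*

$$\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K\le\frac{2\kappa C_L}{\lambda\gamma m}.$$

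*Proof* Let $d=\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K$. Theorem 1 applies with $B=\kappa C_Ld$ and gives $d^2\le2\kappa C_Ld/(\lambda\gamma m)$. □

## 3 Differentially private learning algorithms

The output perturbation studied in [3] is $f_{\mathbf z,\mathcal A}=f_{\mathbf z}+b$, where $b$ is a real random variable independent of the sample. We say that $b$ is Laplace with scale $s$ if it has density $e^{-|b|/s}/(2s)$, in which case $\mathbb E|b|=s$.

Let $\Delta>0$ bound $\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_\infty$ for all neighboring samples. If the hypothesis of Theorem 1 holds for every such pair, we may take $\Delta=\kappa\sqrt{2B/(\lambda\gamma m)}$. Under that of Theorem 2, we may take $\Delta=2\kappa^2C_L/(\lambda\gamma m)$. The Laplace mechanism of [1] then reads as follows.

**Proposition 1** *Fix $x\in X$. If $b$ is Laplace with scale $\Delta/\epsilon$, then releasing $f_{\mathbf z,\mathcal A}(x)$ is $\epsilon$-differentially private.*

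*Proof* By the triangle inequality, the ratio of the two output densities is at most $\exp(\epsilon|f_{\mathbf z}(x)-f_{\bar{\mathbf z}}(x)|/\Delta)\le e^\epsilon$. □

We make no privacy claim for releasing the whole function, since a scalar shift leaves the differences $f_{\mathbf z}(x)-f_{\mathbf z}(x')$ visible.

## 4 Error analysis

Theorem 2 also gives the learning rate of [3, Theorem 4] without concentration inequalities. The method of this section is not new. It is the exchange of sample points from [4–6], combined with a Lipschitz estimate for the noise as in [7].

Let the sample be drawn independently from a distribution $\rho$ on $Z$. Write $\mathcal E(f)=\int_ZL(f(x),y)\,d\rho$, and let $f_\rho$ minimize $\mathcal E$, with $\mathcal E(f_\rho)<\infty$. For a fixed $f_\lambda\in\mathcal H_K$, put $D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f_\rho)+\lambda\Omega(f_\lambda)$. We assume $\Omega\ge0$, as is implicit in the first line of the error decomposition in [3].

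**Theorem 3** *If $L$ is as in Theorem 2, then*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\mathcal A})-\mathcal E(f_\rho)\le C_L\mathbb E|b|+\frac{2\kappa^2C_L^2}{\lambda\gamma m}+D(\lambda).\tag{1}$$

*In particular, suppose that $D(\lambda)\le c_\beta\lambda^\beta$ with $\beta>0$. As in* [3], *take $\lambda=m^{-1/(2\beta+1)}$, $\epsilon=1/\sqrt{\lambda m}$, and $b$ Laplace with scale $\kappa^2C_L/(\lambda\gamma m\epsilon)$. Then*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\mathcal A})-\mathcal E(f_\rho)\le\Big(\frac{3\kappa^2C_L^2}{\gamma}+c_\beta\Big)m^{-\frac{\beta}{2\beta+1}}.\tag{2}$$

*Proof* Draw $\bar z_m$ from $\rho$ independently of $\mathbf z$. Then $f_{\bar{\mathbf z}}$ has the same law as $f_{\mathbf z}$ and is independent of $z_m$. Hence, by Theorem 2,

$$\mathbb E\,\mathcal E(f_{\mathbf z})=\mathbb EL\big(f_{\bar{\mathbf z}}(x_m),y_m\big)\le\mathbb EL\big(f_{\mathbf z}(x_m),y_m\big)+\frac{2\kappa^2C_L^2}{\lambda\gamma m}.$$

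The last expectation equals $\mathbb E\,\mathcal E_{\mathbf z}(f_{\mathbf z})$, because $f_{\mathbf z}$ does not depend on the order of the sample. It is at most $\mathcal E(f_\rho)+D(\lambda)$, because $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\Omega(f_\lambda)$. Together with $\mathcal E(f_{\mathbf z}+b)\le\mathcal E(f_{\mathbf z})+C_L|b|$, this proves (1).

For the stated parameters, $\epsilon=\lambda^\beta=m^{-\beta/(2\beta+1)}\le1$. The right side of (1) is at most $(\epsilon+2\epsilon^2)\kappa^2C_L^2/\gamma+c_\beta\epsilon$, which gives (2). □

**Remark 2** The constant printed in [3, Theorem 4] is $2B_0+2\Omega(0)+3\kappa^2C_L/\gamma+c_\beta$, where $B_0$ bounds $\mathcal E_{\mathbf z}(0)$. Estimate (2) implies that bound when $C_L\le1$, as for the hinge and pinball losses. For general $C_L$ the square is necessary; see Section 5.2. The noise scale in Proposition 1 is twice the one used in (2), and with that scale the $3$ in (2) becomes $4$.

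## 5 Applications

We apply the results to two losses in order to test the constants. In both cases $X$ is a single point and $K=1$, so that $\mathcal H_K=\mathbb R$ and $\kappa=1$.

### 5.1 Hinge loss

Given $B,\lambda,\gamma>0$ and $m\ge1$, put $a=\sqrt{B/(2\lambda\gamma m)}$ and

$$Y=\{-1,0,1\},\qquad\Omega(f)=\frac\gamma2f^2,\qquad L(u,y)=\lambda\gamma ma\,(a-yu)_+.$$

Projecting a point outside $[-a,a]$ onto this interval lowers $\Omega$ and increases no loss. Thus $|f_S|\le a$ for every sample $S$ of any size. It follows that $0\le L(f_S,y)\le2\lambda\gamma ma^2=B$ and $\lambda\Omega(f_S)\le B$, so all assumptions of [3, Theorem 1] hold.

For the labels $(0,\dots,0,1)$, the objective equals $\lambda\gamma\,[a(a-f)_++f^2/2]$ up to an additive constant. It decreases for $f<a$ and increases for $f>a$, so $f_{\mathbf z}=a$. Likewise the labels $(0,\dots,0,-1)$ give $f_{\bar{\mathbf z}}=-a$. Therefore

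$$\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_K=2a=\sqrt{\frac{2B}{\lambda\gamma m}}.$$

Hence Theorem 1 is the best possible bound in terms of $B,\lambda,\gamma,m$. Since $C_L=\lambda\gamma ma$, equality holds in Theorem 2 as well.

### 5.2 Absolute loss

Let $Y=\{0\}$, $L(u,0)=4|u|$, and $\Omega(f)=f^2$, so that $C_L=4$ and $\gamma=2$. Then $f_{\mathbf z}=f_\rho=0$, and we may take $f_\lambda=0$ and $B_0=c_\beta=\frac12$. With the parameters of Theorem 3, the expected excess risk is exactly $4\,\mathbb E|b|=8\epsilon$. The printed constant quoted in Remark 2 would bound it by $7.5\epsilon$. Replacing $4$ by any $C_L$ gives the excess risk $C_L^2\epsilon/2$, so the quadratic dependence in (2) cannot be avoided.

## 6 Results and conclusions

The perturbation theorem of Nie and Wang follows from one application of strong convexity, once the two minimizers are ordered by the common part of their objectives. The proof uses no leave-one-out minimizer, no bound on the regularizer, and no second optimality inequality. It gives the optimal constant and contains the Lipschitz case, from which the learning rate for output perturbation follows by a standard argument.
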